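\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{On the acceptance rate of a one-block independence sampler for large disease maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haran and Tierney sample the Besag--York--Molli\'e posterior with an independence chain that proposes both precisions and all random effects at once. Chains of this kind usually stop moving as the dimension grows. We show that this need not happen when the map is two-dimensional and the true risk surface is smooth. Take a periodic square lattice of $N$ regions with bounded expected counts, and propose the random effects from their Gaussian variational approximation. As $N\to\infty$ the acceptance rate converges to an explicit constant strictly between $0$ and $1$, and the number of iterations needed for convergence stays bounded. The constant depends only on the Dirichlet energy of the true log relative risk and on the scales of the two gamma priors. The reason is that the proposal works exactly when the clustering and heterogeneity precisions are at least of order $N^{1/2}$ and $N^{1/3}$, and the posterior selects precisely these orders. No normal or multivariate-$t$ proposal for the random effects has a higher limiting rate. For the usual Gaussian approximation at the mode, the limiting rate is zero.
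\end{abstract}

\section{Introduction}\label{sec:intro}

An independence chain that updates every parameter in one block is convenient: it supplies its own starting value, and its proposals can be generated in parallel. \citet{HT} build such a chain for the disease mapping model of \citet{BYM}. They approximate the random effects by a normal distribution, integrate them out to get a proposal for the two precisions, and thicken the tails to obtain uniform ergodicity. Their chain is practical for a posterior in 910 dimensions, where rejection sampling from the same proposal is not. They expect the acceptance rate to become a difficulty on larger maps.

We ask whether it has to. \emph{If the number of regions grows while the expected count in each stays bounded, must a one-block sampler with a Gaussian proposal for the random effects stop accepting?} One would expect so. Each region contributes a Poisson likelihood that is far from Gaussian, and a fixed fraction of the counts are zero.

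The answer is no. For a smooth log relative risk $g$ on a square lattice, we construct such a sampler whose acceptance rate tends to
\begin{equation}\label{eq:main}
2\Phi\bigl(-\sqrt{v_*/2}\bigr),\qquad
v_*=\frac{\kappa}{6\pi}\Bigl(\int|\nabla g|^2+\frac{2}{\beta_c}\Bigr)+\frac{1}{3\beta_h}.
\end{equation}
Here $\Phi$ is the standard normal distribution function, $\beta_c$ and $\beta_h$ are the scales of the gamma priors on the precisions, and
\[
\kappa=\int_0^\infty xK_0(x)^3\,dx=0.58597\ldots
\]
is a moment of the modified Bessel function $K_0$ \citep{BBBG}. The populations of the regions and the frequency of the disease do not appear. We also show that \eqref{eq:main} is the best possible limit in a class of proposals that contains that of Haran and Tierney.

Block samplers for this model were studied numerically by \citet{KR} and \citet{RSE}. The high-dimensional theory of independence chains includes results for product targets \citep{LN} and for Laplace proposals in regression \citep{Brown}. The preprint \citet{AR} studies acceptance rates for Poisson and logistic regression with dimension of the order of the square root of the sample size. \citet{KRi} and \citet{KS} give conditions under which the error of a Gaussian approximation vanishes. Typically the squared dimension, or squared effective dimension, must be small compared with the sample size. Our setting lies outside that range. The dimension is proportional to the total count, the usual effective number of parameters is of order $N^{2/3}$, the precisions are unknown, and the error does not vanish. We know of no earlier limit theorem for a one-block sampler in a hierarchical spatial model.

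Section \ref{sec:background} collects facts about independence chains, and Section \ref{sec:model} sets out the model. Section \ref{sec:sampler} constructs the sampler and states the results. Section \ref{sec:example} evaluates the limit for some risk surfaces, and Section \ref{sec:discussion} discusses its scope. Derivations and proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Independence chain basics}

Let $\Pi$ be a target density, $r$ a proposal density and $w=\Pi/r$ the weight. From $x$, the chain draws $y\sim r$ and moves there with probability $\min\{1,w(y)/w(x)\}$. Write $\omega(\Pi,r)=\int\min(\Pi,r)$ for the overlap. The stationary acceptance rate is
\begin{equation}\label{eq:acc}
a(\Pi,r)=\iint\min\{\Pi(x)r(y),\Pi(y)r(x)\}\,dx\,dy\le\omega(\Pi,r).
\end{equation}

Let $r^{(k)}$ be the law of the chain after $k\ge1$ steps when it is started from $r$. Then
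\begin{equation}\label{eq:tv}
\|r^{(k)}-\Pi\|_{TV}\le 2\Pi(w>\sqrt k)+\exp\{-a(\Pi,r)\sqrt k\}.
\end{equation}
This follows from a standard coupling \citep[cf.][]{Liu}. Run chains started from $r$ and from $\Pi$ with common proposals and uniforms. They meet as soon as the one with the larger initial weight accepts. That weight exceeds $\sqrt k$ with probability at most $2\Pi(w>\sqrt k)$. Otherwise each proposal is accepted with probability at least $\omega(\Pi,r)/\sqrt k$.

\subsection{Lognormal weights}\label{sec:lognormal}

Suppose that along a sequence of problems $\log w\Rightarrow\Nor(-v/2,v)$ under $r$. The limit of $w$ has mean one, so $w$ is uniformly integrable. It follows that $\log w\Rightarrow\Nor(v/2,v)$ under $\Pi$, and that
\[
a(\Pi,r)\to\E\min\{1,e^{\Nor(-v,2v)}\}=2\Phi\bigl(-\sqrt{v/2}\bigr).
\]
This formula is familiar from pseudo-marginal methods \citep{Pitt}. Our task is to establish the lognormal limit and to find $v$.

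\section{A generalized linear model for counts on a growing map}\label{sec:model}

The regions are the $N=L^2$ sites of the periodic lattice $(\mathbb Z/L\mathbb Z)^2$. Site $i$ is located at $x_i=i/L$ in the unit torus. Let $Q_{ii}=4$, let $Q_{ij}=-1$ for neighbours, and let $Q_{ij}=0$ otherwise. The model is
\[
Y_i\mid\mu\sim\Poi(E_ie^{\mu_i}),\qquad \mu=\theta+\phi .
\]
The $\theta_i$ are independent $\Nor(0,1/\tau_h)$, and $\phi$ has the improper density $\tau_c^{(N-1)/2}\exp(-\tau_c\phi^TQ\phi/2)$. The precisions $\tau=(\tau_h,\tau_c)$ have the prior
\[
p(\tau)\propto\tau_h^{\alpha_h-1}e^{-\tau_h/\beta_h}\,\tau_c^{\alpha_c-1}e^{-\tau_c/\beta_c},
\]
with fixed positive hyperparameters. We write $\sigma^2=1/\tau_h$.

Given $\mu$ and $\tau$, the vector $\phi$ is exactly Gaussian, so it is enough to sample $(\tau,\mu)$. The prior precision matrix of $\mu$ is $P=\tau_cQ(I+\sigma^2\tau_cQ)^{-1}$. The posterior is $\Pi(\tau,\mu)\propto p(\tau)h_\tau(\mu)$, where
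\[
h_\tau(\mu)=(2\pi)^{-N/2}({\det}'P)^{1/2}\exp\Bigl\{\sum_i(Y_i\mu_i-E_ie^{\mu_i})-\tfrac12\mu^TP\mu\Bigr\}
\]
and $\det'$ is the product of the nonzero eigenvalues. It is proper if $\sum Y_i\ge1$. Put $Z(\tau)=\int h_\tau$. The conditional posterior is $\Pi_\tau=h_\tau/Z(\tau)$ and the marginal posterior is $\Pi_1\propto pZ$.

We let $L\to\infty$ under two assumptions.
\begin{enumerate}
\item The $E_i$ lie in a fixed compact subset of $(0,\infty)$. There are a continuous function $\bar e$ and integers $\ell_N=N^{o(1)}$ such that the average of $E$ over the $\ell_N\times\ell_N$ square with corner $i$ is $\bar e(x_i)+o(1)$, uniformly in $i$.
\item The counts are independent, with $Y_i\sim\Poi(\rho_i)$ and $\rho_i=E_ie^{g(x_i)}$, for a fixed $C^2$ function $g$ on the torus.
\end{enumerate}
The first assumption allows neighbouring regions to have very different populations. For example, it holds almost surely if the $E_i$ are independent draws from one distribution on such a compact set. Define
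\[
J=\int|\nabla g|^2,\qquad n_1=\sum_i\rho_i,\qquad n_2=\sum_i\rho_i^2 .
\]
Both sums are of order $N$.

\section{Constructing the sampler}\label{sec:sampler}

\subsection{A Gaussian approximation for the random effects}

As in \citet{HT}, we first propose the precisions from an approximate marginal posterior and then the random effects given the precisions. Their normal approximation is based on $\log(Y_i/E_i)$ and is designed for large counts. We use instead the Gaussian variational approximation \citep{OA,OW}. This is the normal density $r_\tau=\Nor(m,\Sigma)$ that maximizes $\int r_\tau\log(h_\tau/r_\tau)$. It is determined by
\begin{equation}\label{eq:fixed}
Pm=Y-\lambda,\qquad \Sigma=(P+\Lambda)^{-1},\qquad \lambda_i=E_ie^{m_i+d_i/2},
\end{equation}
where $\Lambda=\Diag(\lambda)$ and $d_i=\Sigma_{ii}$. Call the maximum $\cL(\tau)$. By Jensen's inequality $\cL\le\log Z$. The proposal is
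\[
r(\tau,\mu)=r_1(\tau)r_\tau(\mu),\qquad r_1(\tau)\propto p(\tau)e^{\cL(\tau)} .
\]
The weight $\Pi/r$ is proportional to $e^f$, where $f=\log(h_\tau/r_\tau)-\cL(\tau)$. In terms of $u=\mu-m$,
\begin{equation}\label{eq:f}
f=-\sum_i\lambda_i\psi_i(u_i),\qquad \psi_i(x)=e^{x-d_i/2}-1-x-\tfrac12(x^2-d_i).
\end{equation}
Appendix \ref{app:derivations} derives these formulae.

\subsection{The role of the precisions}

All limits below hold in probability with respect to the counts. More precisely, Appendix \ref{app:proofs} constructs sets $\Omega_N$ with $\Pr(Y\in\Omega_N)\to1$, and the limits hold along every sequence of data sets in $\Omega_N$.

First suppose that the precisions are given. Let
\[
\cB=\{\tau:\ \tau_h\ge N^{0.1},\ N^{0.1}\le\tau_c\le N^{0.9}\},\qquad
v(\tau)=\frac{\kappa\,n_1}{24\pi^2\tau_c^2}+\frac{n_2}{6\tau_h^3}.
\]

\begin{proposition}\label{prop:fixed}
Uniformly in $\tau\in\cB$,
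\[
a(\Pi_\tau,r_\tau)-2\Phi\bigl(-\sqrt{v(\tau)/2}\bigr)\to0 .
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

Within $\cB$, then, the chain keeps moving if and only if $\tau_c$ is at least of order $N^{1/2}$ and $\tau_h$ is at least of order $N^{1/3}$. In the full model the precisions are chosen by the posterior, and it places each of them at its threshold.

\begin{proposition}\label{prop:tau}
Let
\[
\tau_c^*=\Bigl\{\frac{n_1}{4\pi(J+2/\beta_c)}\Bigr\}^{1/2},\qquad
\tau_h^*=\Bigl(\frac{\beta_hn_2}{2}\Bigr)^{1/3}.
\]
Under $\Pi_1$, and also under $r_1$, the pair $(\tau_h/\tau_h^*,\tau_c/\tau_c^*)$ converges in probability to $(1,1)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

A similar balance determines the empirical Bayes scale of a Gaussian prior in the white noise model \citep{SVZ}. What matters here is that $n_1$ and $n_2$ cancel when $\tau^*$ is substituted in $v$. This leaves $v(\tau^*)=v_*$, the constant in \eqref{eq:main}.

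\subsection{The one-block sampler}

Our main result concerns the chain that proposes $\tau$ and $\mu$ together.

\begin{proposition}\label{prop:main}
Under $r$, $\log(\Pi/r)\Rightarrow\Nor(-v_*/2,v_*)$. Consequently
\[
a(\Pi,r)\to a_*=2\Phi\bigl(-\sqrt{v_*/2}\bigr)\in(0,1),
\]
and for every $k\ge1$,
\[
\limsup_{N\to\infty}\|r^{(k)}-\Pi\|_{TV}\le2\Phi\Bigl(\frac{v_*-\log k}{2\sqrt{v_*}}\Bigr)+e^{-a_*\sqrt k}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

The last bound decreases faster than any power of $k$. The next result shows that further tuning cannot raise the limiting rate, and that the choice of centre matters.

\begin{proposition}\label{prop:optimal}
Let $r'(\tau,\mu)=r_1'(\tau)r_\tau'(\mu)$ be a sequence of proposals, possibly depending on the data, with $r_1'$ arbitrary.
\begin{enumerate}
\item[(a)] If every $r'_\tau$ is a scale mixture $\int\Nor(m',t\Sigma')H(dt)$, then $\limsup a(\Pi,r')\le a_*$. This covers normal and multivariate-$t$ densities with any centre, scale matrix and degrees of freedom.
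\item[(b)] If $r'_\tau$ is the Laplace approximation, which matches the mode of $\Pi_\tau$ and the curvature there, then $a(\Pi,r')\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:proofs}.\end{proof}

Part (a) also covers multivariate-$t$ proposals for $(\theta,\phi)$, such as that of Haran and Tierney. They induce $t$ proposals for $\mu$, and marginalizing can only increase the integral in \eqref{eq:acc}.

For a given $N$ the weight $\Pi/r$ is unbounded, but a defensive mixture \citep{Hest} repairs this. Let $r_0$ draw $\tau$ and the contrasts of $\mu$ from the prior, and the overall level of $\mu$ from its full conditional. Then
\[
\Pi/r_0\propto\prod_i\Bigl(E_ie^{\mu_i}\Big/\sum_jE_je^{\mu_j}\Bigr)^{Y_i}\le1 .
\]
The chain with proposal $(1-1/N)r+r_0/N$ is therefore uniformly ergodic for each $N$ \citep{MT}. Proposition \ref{prop:main} still holds for it, as it does for any proposal within $o(1)$ of $r$ in total variation. Because the lognormal limit is unbounded, the supremum of the weight of any such proposal tends to infinity. Rejection sampling from it has acceptance rate tending to zero, while the independence chain does not.

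\section{Application to periodic risk surfaces}\label{sec:example}

Take $g(x)=\frac12\sin(2\pi jx^{(1)})\sin(2\pi jx^{(2)})$, for which $J=\pi^2j^2/2$. When $j\ge1$ the relative risk ranges from $0.61$ to $1.65$ and has $2j^2$ peaks. Table \ref{tab:rates} evaluates \eqref{eq:main} with $\beta_h=\beta_c=100$. The entries are values of the limit and are not simulation results.

\begin{table}[ht]
\centering
\caption{Limiting acceptance rates}\label{tab:rates}
\begin{tabular}{|c|c|c|c|}
\hline
peaks & $J$ & $v_*$ & $a_*$\\
\hline
0 & 0 & 0.004 & 0.96\\
2 & 4.9 & 0.157 & 0.78\\
8 & 19.7 & 0.618 & 0.58\\
32 & 79.0 & 2.46 & 0.27\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

For smooth risk surfaces, the limiting difficulty of one-block sampling is set by the roughness of the surface and by the priors. More regions bring more non-Gaussian terms into the likelihood, but they also raise the posterior precisions, and the two effects cancel. The Gaussian approximation neither breaks down nor becomes exact, so the Metropolis--Hastings correction remains both needed and effective.

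The results have limits. We treat a periodic lattice, with no covariates and no overdispersion in the true counts. If the true risks have independent region effects of fixed variance, we expect $\tau_h$ to stay bounded and Gaussian proposals to fail. We count iterations, and the work in each, which includes solving \eqref{eq:fixed}, grows with $N$. We regard drawing from the bivariate density $r_1$ as a solved problem. Finally, one neglected term is of order $N^{-1/6}\log N$, so the limit may be approached slowly. We make no quantitative claim about maps with a few hundred irregular regions.

\appendix

\section{Derivations for the approximation}\label{app:derivations}

We allow $\sigma^2=0$, in which case $P=\tau_cQ$, and we include this value in $\cB$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_F$ is the Frobenius norm.

The matrix $M=(I+\sigma^2\tau_cQ)^{-1}$ is symmetric and stochastic, with $P=\tau_cMQ$ and $\sigma^2P=I-M$. So $P$ is positive semidefinite, has nonpositive off-diagonal entries, and satisfies $P\one=0$. For a positive vector $b$, put $B=\Diag(b)$ and
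\[
S(b)=(P+B)^{-1},\qquad G(b)=(\tau_cQ+B)^{-1}.
\]
Since $P+B$ is a strictly diagonally dominant M-matrix and $(P+B)\one=b$,
\begin{equation}\label{eq:stoch}
S(b)_{ij}\ge0,\qquad S(b)B\text{ is stochastic},\qquad \|S(b)P\|_\infty=\|I-S(b)B\|_\infty\le2 .
\end{equation}
Two applications of the Woodbury identity, with $Q+\delta I$ in place of $Q$ and $\delta\downarrow0$, give
\begin{equation}\label{eq:split}
S(b)=\sigma^2A+A\,G(Ab)\,A,\qquad A=(I+\sigma^2B)^{-1}.
\end{equation}

The function of $(m,\Sigma)$ whose maximum is $\cL(\tau)$ equals
\begin{equation}\label{eq:objective}
\sum_i\bigl(Y_im_i-E_ie^{m_i+\Sigma_{ii}/2}\bigr)
+\tfrac12\bigl\{N-m^TPm-\tr(P\Sigma)+\log\det\Sigma+\log{\det}'P\bigr\}.
\end{equation}
It has a negative definite Hessian. It also equals $\log Z(\tau)-\mathrm{KL}(\Nor(m,\Sigma)\,\|\,\Pi_\tau)$, and the sublevel sets of this divergence are compact. Hence there is a unique stationary point, which is the maximizer and depends smoothly on $(\sigma^2,\tau_c)$. The stationarity equations are \eqref{eq:fixed}, and they imply $\sum\lambda_i=\sum Y_i$.

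By \eqref{eq:fixed},
\[
\log h_\tau(m+u)=\lambda^Tu-\sum_i\lambda_ie^{u_i-d_i/2}-\tfrac12u^TPu+\text{constant}.
\]
Subtracting $\log r_\tau$ gives \eqref{eq:f} up to a constant. The constant is zero because both sides have mean zero under $r_\tau$. In particular $\E_{r_\tau}e^f=Z(\tau)e^{-\cL(\tau)}$.

We may differentiate $\cL$ with the maximizer held fixed. Using $\partial P/\partial\sigma^2=-P^2$ and $P-P\Sigma P=\Lambda-\Lambda\Sigma\Lambda$, we get
\begin{align}
2\,\frac{\partial\cL}{\partial\sigma^2}&=\|Y-\lambda\|_2^2-\sum_iY_i+\sum_i\lambda_i^2d_i,\label{eq:dsigma}\\
2\tau_c\frac{\partial\cL}{\partial\tau_c}&=\tr(\Lambda\Sigma)-1-m^TPm\qquad\text{when }\sigma^2=0.\label{eq:dtau}
\end{align}

\section{Proofs}\label{app:proofs}

Five lemmas precede the proofs of the propositions. The positive constants $c$ and $C$ do not depend on $N$ or $\tau$, and $N$ is taken to be large. We write $g$ also for the vector $(g(x_i))$, and we put $R=\Diag(\rho)$, $S=S(\rho)$ and $\xi=Y-\rho$. We use the following published results.

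\begin{enumerate}
\item[(F1)] Let $\nu\propto e^{-U}$ with $\nabla^2U\succeq\frac12\Sigma^{-1}$. For a density $q$, and $k=\log(q/\nu)$, we have $\mathrm{KL}(q\|\nu)\le\E_q\nabla k^T\Sigma\nabla k$. Under $\nu$, coordinate $i$ has variance at most $2\Sigma_{ii}$, and it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(4\Sigma_{ii})}$. This is the Bakry--\'Emery criterion with its standard consequences \citep{BGL}.
\item[(F2)] If $\nu$ is a log-concave probability measure and $K$ is symmetric and convex, then $1-\nu(3K)\le\{1-\nu(K)\}^2/\nu(K)$ \citep{Borell}.
\item[(F3)] Let $F_N$ be elements of the third Wiener chaos with unit variance. If the contractions of orders one and two of their kernels tend to zero in norm, then $F_N\Rightarrow\Nor(0,1)$ \citep{NP}. In that case $F_N$ is asymptotically independent of any $L^2$-bounded sequence of polynomials of degree at most two in the same Gaussian variables \citep{NR}.
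\item[(F4)] If the $\xi_i$ are independent and centred, with uniformly bounded moments of each order, then for $k\ge2$ we have $\|b^T\xi\|_{L^k}\le C_k\|b\|_2$ and $\|\xi^TD\xi-\E\xi^TD\xi\|_{L^k}\le C_k\|D\|_F$ \citep{Whittle}.
\end{enumerate}

The first lemma concerns the continuum limit of the lattice autoregression; see \citet{BM} for related limits.

\begin{lemma}\label{lem:green}
Let $\tau\in\cB$ and $c\le b_i\le C$. Then
\begin{equation}\label{eq:Gbounds}
G(b)_{ij}\le C\tau_c^{-1}\log N,\qquad \sum_jG(b)_{ij}^k\le C\tau_c^{1-k}\quad(k=2,3,4).
\end{equation}
If also $\|b-\rho\|_\infty\to0$, then uniformly in $i$ and $\tau$,
\begin{equation}\label{eq:Glimits}
\tau_c\sum_j\rho_jG(b)_{ij}^2\to\frac1{4\pi},\qquad
\tau_c^2\sum_j\rho_jG(b)_{ij}^3\to\frac{\kappa}{4\pi^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $X$ be the random walk with generator $-\tau_cQ$ and transition probabilities $p_t$. By the Feynman--Kac formula,
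\[
G(b)_{ij}=\int_0^\infty\E_i\Bigl[e^{-\int_0^tb(X_s)ds}\,1\{X_t=j\}\Bigr]dt\le\int_0^\infty e^{-ct}p_t(i,j)\,dt .
\]
The standard bound $p_t(i,j)\le C\{(1+\tau_ct)^{-1}+N^{-1}\}$ gives the first part of \eqref{eq:Gbounds}. The second follows from Minkowski's inequality and $\|p_t(i,\cdot)\|_k\le\|p_t(i,\cdot)\|_\infty^{1-1/k}$.

For \eqref{eq:Glimits} it suffices to treat sequences of $(i,\tau,b)$ along which $x_i$ converges to some $x$. Put $\bar\rho=\bar e(x)e^{g(x)}$. Lift the walk to $\mathbb Z^2$, centre at $i$, and divide lengths by $\sqrt{\tau_c}$. Since $\ell_N\ll\sqrt{\tau_c}\ll L$, the rescaled step functions $b$ and $\rho$ converge weak-$*$ in $L^\infty(\mathbb R^2)$ to the constant $\bar\rho$. By the local central limit theorem \citep{LL}, the rescaled transition density at time $t>0$ converges in $L^1$ to $(4\pi t)^{-1}e^{-|y|^2/4t}$.

Hence $\E_jb(X_t)\to\bar\rho$, uniformly for $j$ within $O(\sqrt{\tau_c})$ of $i$. Expanding the square and using the Markov property gives
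\[
\E_i\Bigl(\int_0^t\{b(X_s)-\bar\rho\}\,ds\Bigr)^2\to0 .
\]
Folding back onto the torus moves a vanishing amount of mass. Therefore the rescaled row $\tau_cG(b)_{i\cdot}$ converges in $L^1(\mathbb R^2)$ to
\[
\int_0^\infty\frac{e^{-\bar\rho t-|y|^2/4t}}{4\pi t}\,dt=\frac{K_0(\sqrt{\bar\rho}\,|y|)}{2\pi}.
\]
It is bounded in $L^4$ by \eqref{eq:Gbounds}, so it also converges in $L^2$ and $L^3$. For $k=2,3$ we obtain
\[
\tau_c^{k-1}\sum_j\rho_jG(b)_{ij}^k\to(2\pi)^{1-k}\int_0^\infty xK_0(x)^k\,dx .
\]
The integral equals $1/2$ when $k=2$.
\end{proof}

The second lemma describes the weight. The observation that the variational equations remove the Hermite terms of degrees one and two is due to \citet{KRi}. The variance of the log weight and the logarithmic Sobolev inequality were used to assess Gaussian approximations by \citet{Deh}.

\begin{lemma}\label{lem:weight}
Suppose that $0<\lambda_i\le C$ and that $\Sigma=S(\lambda)$ satisfies $s=\max_id_i\le N^{-1/20}$. Let $u\sim\Nor(0,\Sigma)$, define $f$ by \eqref{eq:f}, and put $V=\frac16\sum_{i,j}\lambda_i\lambda_j\Sigma_{ij}^3$.
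\begin{enumerate}
\item[(i)] $\E f^2=\{1+O(s)\}V$. If $\liminf V>0$, then $f/\sqrt V\Rightarrow\Nor(0,1)$, and $f/\sqrt V$ has the asymptotic independence property in (F3).
\item[(ii)] $0\le\log\E e^f\le4V+o(1)$.
\item[(iii)] If $V\to v<\infty$, then $\E e^f\to e^{v/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The chaos expansion of $f$ begins with $F=-\frac16\sum\lambda_i(u_i^3-3d_iu_i)$. Its term of degree $k\ge3$ has variance $\sum\lambda_i\lambda_j\Sigma_{ij}^k/k!$. As $0\le\Sigma_{ij}\le s$, we get $\E F^2=V$ and $\E(f-F)^2\le CsV$.

For $k=1,2$, let $M_k$ have entries $\sqrt{\lambda_i\lambda_j}\,\Sigma_{ij}^k$. These matrices are positive semidefinite, and by \eqref{eq:stoch} their spectral norms are at most $1$ and $s$ respectively. Both contractions of the kernel of $F$ have squared norm
\[
6^{-4}\tr\{(M_1M_2)^2\}\le6^{-4}s\tr(M_1M_2)=6^{-3}sV .
\]
So (F3) applies to $F/\sqrt V$.

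(ii) The lower bound is Jensen's inequality. For the upper bound we first modify $f$ outside a box. Let $K=\{\|u\|_\infty\le0.05\}$. On $[-0.15,0.15]$ we have $|\psi_i''|\le1/4$. Let $\tilde\psi_i$ be the $C^2$ function that equals $\psi_i$ on this interval and has constant second derivative on either side of it. Let $\tilde f=-\sum\lambda_i\tilde\psi_i(u_i)$, so that $\tilde f=f$ on $3K$.

The event $u\notin3K$ has probability at most $2N\exp(-cN^{1/20})$. The fourth moments of $f$, $\tilde f$ and their gradients are bounded by a power of $N$. Hence $\E\tilde f=o(1)$, and
\[
\E\nabla\tilde f^T\Sigma\nabla\tilde f=\sum_{i,j}\lambda_i\lambda_j\Sigma_{ij}(e^{\Sigma_{ij}}-1-\Sigma_{ij})+o(1)\le4V+o(1).
\]
For $k=1,2$, let $\nu_k\propto e^{k\tilde f}\Nor(0,\Sigma)$. Its potential has Hessian at least $\Sigma^{-1}-\frac k4\Lambda\succeq\frac12\Sigma^{-1}$. Applying (F1) with $q=\Nor(0,\Sigma)$ gives
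\begin{equation}\label{eq:mgf}
\log\E e^{k\tilde f}\le4k^2V+o(1),\qquad k=1,2 .
\end{equation}

Next we show that $\nu_1(K)\to1$. Integration by parts gives $\E_{\nu_1}u=-\Sigma\Lambda\,\E_{\nu_1}\tilde\psi'(u)$, where $\tilde\psi'$ acts coordinatewise. The matrix $\Sigma\Lambda$ is stochastic, and $|\tilde\psi_i'(x)|\le s/2+|x|/4$. By (F1),
\[
\|\E_{\nu_1}u\|_\infty\le\tfrac12s+\tfrac14\bigl(\|\E_{\nu_1}u\|_\infty+\sqrt{2s}\bigr).
\]
So the means tend to zero uniformly. The tail bound in (F1) and a union bound give $\nu_1(K)\to1$.

Now let $\nu\propto e^f\Nor(0,\Sigma)$, which is log-concave. We know that $\nu(3K)/\nu(K)=\nu_1(3K)/\nu_1(K)\to1$. By continuity there is $T\in[3,\infty]$ for which $\nu'=\nu(\cdot\mid TK)$ has $\nu'(K)=\max\{\nu(K),3/4\}$. By (F2),
\[
\tfrac23\{1-\nu'(K)\}\le\nu'(3K\setminus K)\le\nu(3K)/\nu(K)-1\to0 .
\]
Thus $\nu(K)\to1$, and $\E e^f/\E e^{\tilde f}=\nu_1(K)/\nu(K)\to1$. With \eqref{eq:mgf} this proves (ii).

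(iii) By (i), $f$ and hence $\tilde f$ converge in law to $\Nor(0,v)$. By \eqref{eq:mgf}, $e^{\tilde f}$ is bounded in $L^2$. So $\E e^{\tilde f}\to e^{v/2}$, and the same holds for $\E e^f$.
\end{proof}

We now define $\Omega_N$. Put $\epsilon=0.01$. We require
\begin{equation}\label{eq:O1}
1\le\sum_iY_i\le N^2,\qquad \|\xi\|_2^2\le CN,\qquad \Bigl|\sum_i(\xi_i^2-Y_i)\Bigr|\le N^{1/2+\epsilon},
\end{equation}
and, simultaneously for all $\tau\in\cB$,
\begin{align}
\|S\xi\|_\infty&\le N^\epsilon(\sigma^2+\tau_c^{-1/2}),\label{eq:O2}\\
\Bigl|\xi^TRS\xi-\sum_i\rho_i^2S_{ii}\Bigr|&\le N^{1/2+\epsilon},\label{eq:O3}\\
|\xi^TSPS\xi-\tr(SPSR)|&\le N^\epsilon(N/\tau_c)^{1/2}\qquad\text{when }\sigma^2=0.\label{eq:O4}
\end{align}
These conditions hold with probability tending to one. For \eqref{eq:O1} this is Chebyshev's inequality. By \eqref{eq:split} and \eqref{eq:Gbounds}, each row of $S$ has Euclidean norm at most $C(\sigma^2+\tau_c^{-1/2})$. Also $0\preceq SPS\preceq S$, so $\|SPS\|_F\le\|S\|_F$. By (F4), at any one $\tau$ the probability that \eqref{eq:O2}--\eqref{eq:O4} fail with halved right sides is smaller than every power of $1/N$. Take a union bound over a grid in $(\sigma^2,\tau_c)$ of spacing $N^{-10}$. The bounds extend to all of $\cB$, because the derivatives of the matrices involved have norm $O(N^2)$. One further condition will be added to $\Omega_N$ in Lemma \ref{lem:outside}.

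Define
\[
\zeta=N^\epsilon(\sigma^2+\tau_c^{-1/2})+\tau_c/N,\qquad
\gamma=N^{2\epsilon}(\sigma^4+\tau_c^{-1})+\tau_c/N .
\]
On $\cB$ we have $\zeta\le3N^{-0.04}$, $\zeta^2\le C\gamma$ and $N\gamma\ge N^{1/2+\epsilon}$.

\begin{lemma}\label{lem:fit}
For $Y\in\Omega_N$ and $\tau\in\cB$, the vector $z$ with $z_i=\log(\lambda_i/\rho_i)$ satisfies
\[
\|z\|_\infty\le C\zeta,\qquad \|z-S\xi\|_\infty\le C\gamma .
\]
Moreover Lemma \ref{lem:weight} applies, with $V=\{1+o(1)\}v(\tau)$ uniformly on $\cB$.
\end{lemma}
\begin{proof}
Let $d(z)$ be the diagonal of $S(\rho e^z)$, where products and exponentials of vectors are taken coordinatewise. Substitute $m=g+z-d(z)/2$ in \eqref{eq:fixed} and use $P\one=0$. The equations become
\begin{equation}\label{eq:z}
z=S\xi-SPg+\tfrac12SP\{d(z)-\sigma^2\one\}-SR(e^z-\one-z).
\end{equation}
Since $g$ is $C^2$, we have $\|Pg\|_\infty\le\tau_c\|Qg\|_\infty\le C\tau_c/N$. For $\|z\|_\infty\le1$, \eqref{eq:split} and \eqref{eq:Gbounds} give
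\begin{equation}\label{eq:d}
|d_i(z)-\sigma^2|\le C(\sigma^4+\tau_c^{-1}\log N).
\end{equation}
By \eqref{eq:stoch}, the right side of \eqref{eq:z} then differs from $S\xi$, in the maximum norm, by at most
\[
C(\tau_c/N+\sigma^4+\tau_c^{-1}\log N)+\|z\|_\infty^2 .
\]
By \eqref{eq:O2} it maps the cube $\|z\|_\infty\le C'\zeta$ continuously into itself, for a suitable $C'$. Brouwer's theorem gives a fixed point, which yields the unique solution of \eqref{eq:fixed}. Both bounds on $z$ follow, and \eqref{eq:d} verifies the hypothesis of Lemma \ref{lem:weight}.

Apply \eqref{eq:split} with $b=\lambda$. Here $A_{ii}\to1$ and $\|A\lambda-\rho\|_\infty\to0$. Expanding the cubes on the diagonal and using Lemma \ref{lem:green}, we get
\[
6V=\{1+o(1)\}\Bigl(n_2\sigma^6+\frac{\kappa n_1}{4\pi^2\tau_c^2}\Bigr)
+O\Bigl(\frac{N\sigma^4\log N}{\tau_c}+\frac{N\sigma^2\log^2N}{\tau_c^2}\Bigr).
\]
The last term is $o(v(\tau))$, because $\sigma^4/\tau_c\le\sigma(\sigma^6+\tau_c^{-2})$ and $\sigma\le N^{-1/20}$.
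\end{proof}

\begin{lemma}\label{lem:expand}
Let $\cL_0(\tau_c)$ be the value of $\cL$ at $\sigma^2=0$. For $Y\in\Omega_N$, uniformly on $\cB$,
\begin{align}
\cL(\tau)&=\cL_0(\tau_c)-\tfrac14n_2\sigma^4+O(N\sigma^2\gamma),\label{eq:L1}\\
\cL_0(\tau_c)&=c_N(Y)-\frac{n_1}{8\pi\tau_c}-\frac{J\tau_c}{2}+o(N/\tau_c+\tau_c),\label{eq:L2}
\end{align}
where $c_N(Y)$ does not depend on $\tau$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:fit}, each coordinate of $\lambda-\rho$ is $O(\zeta)$, and each coordinate of $\lambda-\rho-RS\xi$ is $O(\gamma)$. From \eqref{eq:O1}, \eqref{eq:O3} and \eqref{eq:d},
\[
\|Y-\lambda\|_2^2-\sum_iY_i=\sum_i(\xi_i^2-Y_i)-2\xi^T(\lambda-\rho)+\|\lambda-\rho\|_2^2=-2n_2\sigma^2+O(N\gamma).
\]
Also $\sum\lambda_i^2d_i=n_2\sigma^2+O(N\gamma)$. So \eqref{eq:dsigma} equals $-n_2\sigma^2+O(N\gamma)$, and integration from $\sigma^2=0$ gives \eqref{eq:L1}.

Now let $\sigma^2=0$ and write $\Delta=N/\tau_c+\tau_c$. We evaluate the terms of \eqref{eq:dtau}. By \eqref{eq:Gbounds}, $\tr(RS)\le C\Delta\log N$. In the positive semidefinite order, $\Sigma$ lies between $(1-C\zeta)S$ and $(1+C\zeta)S$. Hence
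\[
\tr(\Lambda\Sigma)=\{1+O(\zeta)\}\tr(RS)=\tr(RS)+o(\Delta).
\]
From \eqref{eq:fixed},
\[
m-g=S\xi+Sy,\qquad y=-Pg-R(e^z-\one-z+d/2),\qquad \|y\|_\infty\le C\gamma .
\]
The pieces of $m^TPm$ are
\begin{align*}
g^TPg&=\tau_c\{J+o(1)\},\\
|g^TP(m-g)|&\le N\|Pg\|_\infty\|z-d/2\|_\infty\le C\tau_c\zeta,\\
y^TSPSy&\le CN\gamma^2\le CN^{-0.06}\Delta,\\
\xi^TSPS\xi&=\tr(RS)-\tr(SRSR)+o(\Delta).
\end{align*}
The last line uses \eqref{eq:O4} and $SPS=S-SRS$. By the Cauchy--Schwarz inequality, the remaining piece $\xi^TSPSy$ is $o(\Delta)$. By \eqref{eq:Glimits}, $\tr(SRSR)=\{1+o(1)\}n_1/(4\pi\tau_c)$. The two copies of $\tr(RS)$ cancel, leaving
\[
2\tau_c\cL_0'(\tau_c)=\frac{n_1}{4\pi\tau_c}-J\tau_c+o(\Delta).
\]
Integration from $\tau_c=\sqrt N$ gives \eqref{eq:L2}.
\end{proof}

The last lemma uses the testing argument of Bayesian nonparametrics \citep{GGV}.

\begin{lemma}\label{lem:outside}
After a set of vanishing probability is removed from $\Omega_N$, we have $\Pi_1(\cB^c)\to0$ and $r_1(\cB^c)\to0$.
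\end{lemma}
\begin{proof}
Let $l_0=\sum(Y_ig_i-\rho_i)$. Evaluate \eqref{eq:objective} at $m=g$ and $\Sigma=(P+I)^{-1}$. We have $\tr(P\Sigma)\le N$, $g^TPg\le C\tau_c$ and $\Sigma_{ii}\le\sigma^2+C\tau_c^{-1}\log N$. If $q_k$ are the nonzero eigenvalues of $Q$, then
\[
\log\det(P+I)-\log{\det}'P\le\sum_k\Bigl(\sigma^2+\frac1{\tau_cq_k}\Bigr)\le N\sigma^2+\frac{CN\log N}{\tau_c}.
\]
Thus $\cL-l_0\ge-C\sqrt N\log N$ on the square $[\sqrt N,2\sqrt N]^2$, whose prior probability is at least $e^{-C\sqrt N}$. It follows that
\begin{equation}\label{eq:lower}
\int pe^{\cL-l_0}\,d\tau\ge\exp(-C\sqrt N\log N).
\end{equation}

For an upper bound on $\cB^c$, fix a site $o$. The prior measure for $\mu$ that appears in $h_\tau$ is $\sqrt{N/2\pi}$ times the product of Lebesgue measure for $\mu_o$ and the Gaussian law of the differences $\mu_i-\mu_o$. Let $\Pr_{\tau,o,x}$ be the law of $Y$ under the model given $\tau$ and $\mu_o=x$. Put $W_i=(Y_i-\rho_i)^2-Y_i$, which is at least $-C$, and
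\[
\chi(\tau)=\sup_{o,x}\ \Pr\nolimits_{\tau,o,x}\Bigl(\sum_{i\ne o}W_i\le N^{1/2+\epsilon}+C\Bigr).
\]
The quantity $Ze^{-l_0}$ is the prior integral of the likelihood ratio of $\mu$ to $g$. On $\Omega_N$ some site $o$ has $1\le Y_o\le N^2$, and $\int\Pr_{\tau,o,x}(Y_o=k)\,dx=1/k$ for $k\ge1$. Under $\Pr_{\tau,o,x}$ the count $Y_o$ is independent of the others. Taking expectations under the true law and summing over $o$ and $k$ gives
\begin{equation}\label{eq:upper}
\E\bigl[1_{\Omega_N}Z(\tau)e^{-l_0}\bigr]\le N^2\chi(\tau).
\end{equation}

If $Y_i\sim\Poi(y)$ and $0\le t\le1$, then
\[
\E e^{-tW_i}\le\exp\bigl[Ct^2-ct\min\{(y-\rho_i)^2,1\}\bigr].
\]
For $y$ below a large constant, this follows from a second-order expansion and $\E W_i=(y-\rho_i)^2$. For larger $y$, apply the same expansion to the bounded variable $\min(W_i,1)$, whose mean is then at least $1/2$.

Suppose that $\min(\tau_h,\tau_c)<N^{0.1}$. Then, after suitable conditioning, at least $(N-1)/5$ of the $\mu_i$ are independent normal variables with variance at least $N^{-0.1}/4$, and the others are fixed. If $\tau_h$ is small, condition on $\theta_o$ and the differences $\phi_j-\phi_o$. If $\tau_c$ is small, choose at least $(N-1)/5$ pairwise non-adjacent sites other than $o$, and condition on $\theta$ and on $\phi_j-\phi_o$ at the remaining sites.

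Each of these $\mu_i$ satisfies $(E_ie^{\mu_i}-\rho_i)^2\ge cN^{-0.1}$ with probability at least $1/2$. Chernoff's bound gives
\[
\chi(\tau)\le\exp\bigl(2tN^{1/2+\epsilon}+CNt^2-ctN^{0.9}\bigr).
\]
Taking $t$ to be a small multiple of $N^{-0.1}$, we get $\chi(\tau)\le\exp(-cN^{0.8})$.

The rest of $\cB^c$ has $\tau_c>N^{0.9}$, so its prior probability is at most $\exp(-cN^{0.9})$. By \eqref{eq:upper} and Markov's inequality, we may add to $\Omega_N$ the condition
\[
\int_{\cB^c}pZe^{-l_0}\,d\tau\le\exp(-N^{0.7}).
\]
Both claims now follow from \eqref{eq:lower} and $e^{\cL}\le Z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
It suffices to treat sequences in $\cB$ along which $v(\tau)\to v\in[0,\infty]$. By Lemma \ref{lem:fit}, $V\to v$. The weight is $w=e^f/\E e^f$.

If $v<\infty$, Lemma \ref{lem:weight} gives $\log w\Rightarrow\Nor(-v/2,v)$, and Section \ref{sec:lognormal} applies. If $v=\infty$, Lemma \ref{lem:weight}(i) shows that $r_\tau(1/T\le w\le T)\to0$ for each $T>1$. Since $r_\tau(w>T)\le1/T$, the overlap $\E\min(1,w)$ is at most $2/T+o(1)$. The acceptance rate tends to zero by \eqref{eq:acc}.
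\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tau}]
By Lemma \ref{lem:outside} we may restrict both densities to $\cB$. Put
\[
H_c(\tau_c)=\frac{n_1}{8\pi\tau_c}+\Bigl(\frac J2+\frac1{\beta_c}\Bigr)\tau_c,\qquad
H_h(\tau_h)=\frac{n_2}{4\tau_h^2}+\frac{\tau_h}{\beta_h}.
\]
Then $H_c(x\tau_c^*)=\frac12H_c(\tau_c^*)(x+x^{-1})$ and $H_h(x\tau_h^*)=\frac13H_h(\tau_h^*)(2x+x^{-2})$. Both have a unique minimum at $x=1$, and the minimum values are of orders $N^{1/2}$ and $N^{1/3}$.

Lemmas \ref{lem:weight} and \ref{lem:fit} give
\begin{equation}\label{eq:gap}
0\le\log Z-\cL\le C(N\sigma^6+N/\tau_c^2)+o(1).
\end{equation}
This error, the errors in Lemma \ref{lem:expand}, and the logarithms of the powers of $\tau$ in the prior are all $o(H_c+H_h)$. So each of $\log\Pi_1$ and $\log r_1$ equals a constant minus $\{1+o(1)\}(H_c+H_h)$, uniformly on $\cB$. Integration over $\tau_h$ contributes a factor $\exp\{O(N^{1/3})\}$. Hence, for each $\eta>0$, the event $|\tau_c/\tau_c^*-1|>\eta$ has probability at most $\exp(-c_\eta\sqrt N)$.

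Now fix $\tau_c\in[\tau_c^*/2,2\tau_c^*]$. The errors in \eqref{eq:L1} and \eqref{eq:gap} are then
\[
o(N\sigma^4)+O(N^{1/2+2\epsilon}\sigma^2)+O(1).
\]
This is $o(H_h)$, because $H_h\ge c(N\sigma^4)^{2/3}(\sigma^{-2})^{1/3}=cN^{2/3}\sigma^2$. The conditional log density of $\tau_h$ is therefore a constant minus $\{1+o(1)\}H_h$, uniformly in such $\tau_c$. This gives $\tau_h/\tau_h^*\to1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
By Proposition \ref{prop:tau} there are sets $\cT_N\subset\cB$ with $\Pi_1(\cT_N)\to1$ and $r_1(\cT_N)\to1$, on which $\tau_h/\tau_h^*$ and $\tau_c/\tau_c^*$ tend to one uniformly. On these sets $v(\tau)\to v_*$. By Lemmas \ref{lem:weight} and \ref{lem:fit}, uniformly on $\cT_N$, we have $f\Rightarrow\Nor(0,v_*)$ under $r_\tau$ and $Ze^{-\cL}\to e^{v_*/2}$. Thus
\[
\frac{\int pZ}{\int pe^{\cL}}=\frac{r_1(\cT_N)}{\Pi_1(\cT_N)}\cdot\frac{\int_{\cT_N}pZ}{\int_{\cT_N}pe^{\cL}}\to e^{v_*/2}.
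\]
It follows that $\log(\Pi/r)=f-v_*/2+o(1)$, which converges in law to $\Nor(-v_*/2,v_*)$ under $r$. The other claims follow from Section \ref{sec:lognormal} and \eqref{eq:tv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:optimal}]
(a) We split $r'$ into a part that hardly overlaps $\Pi$ and a part under which $f$ has the same limit as under $r$. Fix $\eta>0$; constants may now depend on it. For $\tau\in\cT_N$, choose coordinates in which $r_\tau=\Nor(0,I)$. Call $\Nor(m',\Gamma)$ \emph{close} if
\[
\|m'\|_2+\|\Gamma-I\|_F+\|\Gamma^{-1}\|_{\mathrm{op}}\le C .
\]
We claim that $r'_\tau=r^A_\tau+r^B_\tau$, where $r^A_\tau$ is a subprobability mixture of close normal densities and $\omega(r^B_\tau,r_\tau)\le\eta$.

If $\omega(r'_\tau,r_\tau)\le\eta$, take $r^A_\tau=0$. Otherwise every event of $r_\tau$-probability at least $1-\eta/2$ has $r'_\tau$-probability at least $\eta/2$. Applied to a central slab perpendicular to $m'$, this bounds $\|m'\|_2$. Next let $e_1$ and $e_2$ be orthonormal eigenvectors for the largest and smallest eigenvalues of $\Sigma'$. The ratio $e_1^T(x-m')/e_2^T(x-m')$ is bounded in probability under $r_\tau$. Under $r'_\tau$ it is Cauchy, with scale equal to the square root of the condition number of $\Sigma'$. So the condition number is bounded.

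Rescale $\Sigma'$, absorbing the factor into $H$, so that $q(x)=(x-m')^T\Sigma'^{-1}(x-m')$ has mean $N$ under $r_\tau$. The eigenvalues $s_k$ of $\Sigma'$ then lie in $[c,C]$, and $q$ has variance $O(N)$ under $r_\tau$. Under $\Nor(m',t\Sigma')$, $q$ is $t$ times a chi-squared variable with $N$ degrees of freedom. Let $r^B_\tau$ consist of the components with $|t-1|>C/\sqrt N$. For $C$ large enough, Chebyshev's inequality gives $\omega(r^B_\tau,r_\tau)\le\eta/2$, and hence $\omega(r^A_\tau,r_\tau)\ge\eta/2$.

The density of each remaining component with respect to $\Nor(m',\Sigma')$ has second moment $\{1-(t-1)^2\}^{-N/2}\le C$. So $\Nor(m',\Sigma')$ itself has overlap at least $c$ with $r_\tau$. The overlap is at most the Hellinger affinity, which is at most $\prod_k\{2\sqrt{s_k}/(1+s_k)\}^{1/2}$. Therefore $\sum(s_k-1)^2\le C$, and the remaining components are close. This proves the claim.

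The log density ratio of a close normal to $r_\tau$ is a quadratic polynomial bounded in $L^2(r_\tau)$. The ratio itself is uniformly integrable, since the Kullback--Leibler divergence is bounded. By the independence in Lemma \ref{lem:weight}(i), $f\Rightarrow\Nor(0,v_*)$ under every sequence of close normals, and hence uniformly over them.

Let $r^A=r_1'r^A_\tau1\{\tau\in\cT_N\}$ and $r^B=r'-r^A$. Then $\omega(r^B,r)\le2\eta+o(1)$, so for every $T>1$,
\[
\omega(r^B,\Pi)\le2T\eta+\Pi(\Pi/r>T)+o(1).
\]
Using $\min(x+y,z)\le\min(x,z)+\min(y,z)$ in \eqref{eq:acc}, we get
\[
a(\Pi,r')\le2\,\omega(r^B,\Pi)+2\iint1\{f(y)\ge f(x)\}\,\Pi(x)r^A(y)\,dx\,dy .
\]
Under $\Pi$ we have $f\Rightarrow\Nor(v_*,v_*)$. So the last term has upper limit at most $2\Pr\{\Nor(-v_*,2v_*)\ge0\}=a_*$. Let $\eta\to0$ and then $T\to\infty$.

(b) Let $U=\sum E_ie^{\mu_i}$. The prior is flat in the direction $\one$, so under $\Pi$ the variable $U$ is gamma with shape $\sum Y_i$ and scale one. The event
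\[
D=\Bigl\{\tau\in\cT_N,\ \Bigl|U-\sum_iY_i\Bigr|\le N^{0.6}\Bigr\}
\]
therefore has $\Pi(D)\to1$.

The Laplace approximation is $\Nor(\hat m,S(\hat\lambda))$, where $\hat\lambda_i=E_ie^{\hat m_i}$ and $P\hat m=Y-\hat\lambda$. In particular $\sum\hat\lambda_i=\sum Y_i$. The proof of Lemma \ref{lem:fit}, with the term containing $d(z)$ deleted, gives $\|\hat\lambda-\rho\|_\infty\to0$. For $\tau\in\cT_N$, \eqref{eq:split} gives
\[
\E_{r'_\tau}U-\sum_iY_i\ge\tfrac12\sum_i\hat\lambda_iS(\hat\lambda)_{ii}\ge cN\sigma^2\ge cN^{2/3}.
\]
By \eqref{eq:stoch}, the variance of $U$ under $r'_\tau$ is at most $C\sum_{i,j}\hat\lambda_i\hat\lambda_jS(\hat\lambda)_{ij}\le CN$. Hence $r'(D)\to0$. The overlap tends to zero, and by \eqref{eq:acc} so does the acceptance rate.
\end{proof}

\end{document}
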